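# The optimal order of numerical homogenization for box-constrained control with rough coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithms, how large a precomputed coarse model must be for linear-quadratic elliptic control with constant box constraints and uniformly elliptic $L^\infty$ coefficients in dimension $d=2,3$. The contrast and the control cost are fixed. We construct a randomized method, based on rough polyharmonic splines, with nearly $H^{-d}$ unknowns. For each choice of bounded data, with high probability, its error in the control is $O(H^{(d+3)/2}|\log H|^{1/2})$ in the maximum norm. Nothing is assumed about scale separation or the active set. For $C^3$ data, the online storage and work for accuracy $\varepsilon$ are $\varepsilon^{-2d/(d+3)}$ up to logarithms. Conversely, for nonnegative controls, every method that predicts one fixed average of the optimal control to accuracy $\varepsilon$ must store $c\,\varepsilon^{-2d/(d+3)}$ bits about the coefficient. This holds already for two-phase isotropic composites and a finite-dimensional family of $C^\infty$ targets. Thus box constraints limit the order of numerical homogenization to $5/2$ in two dimensions and $3$ in three.

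## 1. Introduction

Our subject is the optimal control problem

$$
\min_{u\in K}\ \frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\alpha2\|u\|^2_{L^2(\Omega_U)}
\quad\text{subject to}\quad
\begin{cases}-\operatorname{div}(a\nabla y)=f+1_{\Omega_U}u&\text{in }\Omega,\\ y=0&\text{on }\partial\Omega,\end{cases}
\tag{1.1}
$$

with $K=\{u\in L^2(\Omega_U):u_a\le u\le u_b\}$. The standing assumptions are as follows.

(A1) $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain, and $\Omega_U\subset\Omega$ is measurable.

(A2) The matrix $a(x)$ is symmetric and measurable, with eigenvalues in $[a_{\min},a_{\max}]\subset(0,\infty)$.

(A3) $\alpha>0$ and $-\infty\le u_a<u_b\le\infty$ are constants.

In composite materials and reservoir models, (1.1) is solved many times for one medium $a$ and changing data $(f,y_d)$. Numerical homogenization treats the fine scale once, in an *offline* phase, and produces a small model for the subsequent *online* solves. The basic question is how small this model can be.

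Chen, Zeng, Liu and Zhang [7] carried out this program with generalized rough polyharmonic splines. They proved an $O(H)$ error bound, which corresponds to $\varepsilon^{-d}$ unknowns for accuracy $\varepsilon$. Brenner, Garay and Sung [5] gave a multiscale method whose performance matches that of standard finite elements on smooth problems. For smooth coefficients, second order is obtained by variational discretization [9], or by post-processing under an assumption on the active set [15]. We know of no earlier order above two for rough coefficients with an online cost independent of the fine scale.

For the state equation alone there is no limit on the order: Maier [13] obtains order $s+2$ in $L^2$ for $H^s$ right-hand sides and arbitrary $a$. In (1.1), however, the active set is cut out by level sets of a rough function. Resolving it during the online phase brings back the fine scale.

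We show that the optimal order for (1.1) is

$$\beta=\frac{d+3}{2}.$$

* **Convergence (Theorem 4.2).** A random coarse problem with nearly $H^{-d}$ unknowns, built without knowledge of the data, has error $O(H^\beta|\log H|^{1/2})$ in $L^\infty$. This holds with high probability for each bounded pair $(f,y_d)$. One realization works for a whole bounded finite-dimensional or analytic class of data.
* **Cost (Theorem 5.2).** For $C^3$ data, the online storage and work are $\varepsilon^{-4/5}$ for $d=2$ and $\varepsilon^{-1}$ for $d=3$, up to logarithms.
* **Optimality (Theorem 6.4).** Let $\Omega_U=\Omega$, $u_a=0$ and $a_{\min}<a_{\max}$. Then no method, deterministic or randomized, has a smaller storage exponent, even for two-phase media and $C^\infty$ data.

Several ideas come from other work. Sampling that preserves local moments goes back to the approximation of zonoids [4, 14]. Li, Lin and Woodruff [11] used it to show that sketching averages of $(\theta_0+\theta'\cdot x)^+$ over points $x\in\mathbb R^m$ takes about $\varepsilon^{-2m/(m+3)}$ bits. Their exponent tends to $2$ as the dimension of the queries grows, and it rests on the geometry of hyperplanes. Our data are infinite-dimensional and our level sets need not be rectifiable. Lemmas 3.2 and 4.1 replace that geometry. The local approximation and matrix compression follow Bebendorf and Hackbusch [3]. The lower bound hides information in the medium by Tartar's change of variables, reported in [10].

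Section 2 reformulates the problem. Sections 3 and 4 construct and analyze the coarse problem, and Section 5 gives the algorithm. Section 6 proves the lower bound, and Section 7 concludes.

**Notation.** We write $A=-\operatorname{div}(a\nabla\,\cdot)$, $\|\cdot\|=\|\cdot\|_{L^2(\Omega)}$ and $t^\pm=\max(\pm t,0)$. Functions in $H^1_0$ are extended by zero. For a cube $Q$, $sQ$ is the open concentric cube dilated by $s$. Constants $c,C>0$ may depend on $\Omega,a_{\min},a_{\max},\alpha,u_a,u_b$ and the weight $\zeta$ below, but not otherwise on $a$. The parameters $H,h,\varepsilon$ are sufficiently small in terms of these quantities, and $L=\log(1/H)$.

## 2. Formulation of the Optimal Control Problem

Let $G=A^{-1}$, with Green's function $G(x,z)$, and let $G_Q$ be the Dirichlet solution operator on $Q\cap\Omega$. Call $v\in L^2(Q)\cap H^1_{\rm loc}(Q)$ *harmonic in $Q$* if $Av=0$ in $Q\cap\Omega$ and $v=0$ in $Q\setminus\Omega$.

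We use the classical theory for measurable coefficients [8, Ch. 8], [12]: the Caccioppoli and Harnack inequalities, local boundedness, and Hölder continuity up to the boundary. In particular, for some $\gamma\in(0,1)$ and cubes of side $\ell$,

$$
\|Gg\|_{C^\gamma(\bar\Omega)}\le C\|g\|,\qquad
\|G_Qg\|_\infty\le C\ell^{2-d/2}\|g\|_{L^2(Q\cap\Omega)},\qquad
0\le G(x,z)\le C|x-z|^{3/2-d}.
\tag{2.1}
$$

The last bound is weakened so that it covers both dimensions. By the first, $x\mapsto G(x,\cdot)$ is bounded and Hölder continuous into $L^2$. Hence the kernel of $G^2$,

$$\Gamma(x,z)=\int_\Omega G(x,\xi)G(\xi,z)\,d\xi,$$

is bounded, $\gamma$-Hölder and positive semidefinite.

Put $\nu=1/\alpha$, let $P$ be the projection of $\mathbb R$ onto $[u_a,u_b]$, and let $\lambda$ be Lebesgue measure on $\Omega_U$. For a measure $\mu$ write $\Gamma_\mu v=\int\Gamma(\cdot,z)v(z)\,d\mu(z)$. In terms of the scaled co-state $q=\nu G(y_d-y)$, the optimality conditions of (1.1) are

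$$
u=P(q),\qquad q+\nu\Gamma_\lambda P(q)=q^0,\qquad q^0:=\nu(Gy_d-G^2f).
\tag{2.2}
$$

Fix $\Lambda\ge\nu|\Omega|\|\Gamma\|_\infty$, uniformly in $a$, and set $\tau=1/(1+\Lambda)$.

**Lemma 2.1.** Let $\mu\ge0$ have mass at most $|\Omega|$ and be carried by a compact set $\Sigma\subset\bar\Omega$. For $g\in C(\Sigma)$, the map

$$v\mapsto P\big((1-\tau)v+\tau(g-\nu\Gamma_\mu v)\big)$$

is a $(1-\tau/2)$-contraction of $C(\Sigma)$ in a norm uniformly equivalent to $\|\cdot\|_\infty$. The equation $q+\nu\Gamma_\mu P(q)=g$ has a unique solution, and $P(q)$ is the fixed point. The solutions for $g$ and $g'$ satisfy $\|q-q'\|_\infty\le C\|g-g'\|_\infty$.

*Proof.* Let $\|v\|_\mu^2=|\Omega|^{-1}\int v^2d\mu$. Then $\|v\|_\mu\le\|v\|_\infty$ and $\|\nu\Gamma_\mu v\|_\infty\le\Lambda\|v\|_\mu$. The operator $R=(1-\tau)I-\tau\nu\Gamma_\mu$ is self-adjoint in $L^2(\mu)$ with spectrum in $[0,1-\tau]$. Therefore

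$$\|Rv\|_\infty+2\Lambda\|Rv\|_\mu\le(1-\tau)\|v\|_\infty+2\Lambda(1-\tau/2)\|v\|_\mu .$$

Since $P$ is 1-Lipschitz, this proves the contraction property. For real numbers, $v=P((1-\tau)v+\tau w)$ is equivalent to $v=P(w)$. The other claims follow from the contraction principle. ∎

To compare methods of any kind, fix a Lipschitz weight $\zeta$ and consider the output $\int\zeta u\,d\lambda$.

**Definition 2.2.** A *scheme with storage $S$* consists of two measurable maps. The offline map sends $a$ to a string of $S$ bits. The online map sends this string and $(f,y_d)$ to a real number. The maps may share a random seed that is independent of $a$ and the data. The scheme has *accuracy $\varepsilon$* on given classes of coefficients and data if, for each coefficient and each data pair, it returns $\int\zeta u\,d\lambda$ to within $\varepsilon$ with probability at least $2/3$.

Thus $S$ counts everything about $a$ that the online phase can read. The definition puts no limit on computing time.

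## 3. Numerical Homogenization and Randomized Rough Polyharmonic Splines

Subdivide a fixed cube containing $\Omega$ dyadically down to side $H$. The half-open cubes $T$ of side $H$ that meet $\Omega$ are called *cells*.

**Lemma 3.1.** For each dyadic cube $Q$ of side at least $H$ there is a space $W_Q$ containing $1$ and $\zeta$, with $\dim W_Q\le CL^{d+1}$, for which $e_Q(v):=\min_{w\in W_Q}\sup_{Q\cap\Omega}|v-w|$ satisfies:

1. $e_Q(v)\le H^{10}\|v\|_{L^2(2Q)}$ if $v$ is harmonic in $2Q$.
2. $e_Q(Gw)\le CH^{10}\|w\|$ if $w\in L^2(\Omega)$ is harmonic in $3Q$.
3. $e_T(Gw)\le CH^{2-d/2}\|w\|_{L^2(2T\cap\Omega)}+CH^{10}\|w\|$ for every cell $T$ and every $w\in L^2(\Omega)$.

*Proof.* Let $\ell$ be the side of $Q$, and let $(s,t)$ be $(1,2)$ or $(2,3)$. Pass from $tQ$ to $\frac{s+t}2Q$ through $k$ equally spaced concentric cubes. For consecutive cubes $Q'\subset Q''$ and harmonic $v$, Caccioppoli's inequality gives

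$$\|\nabla v\|_{L^2(Q')}\le Ck\ell^{-1}\|v\|_{L^2(Q'')}.$$

Divide $Q'$ into $(C'k)^d$ equal subcubes, with $C'$ large. If $v$ has mean zero on each, Poincaré's inequality gives $\|v\|_{L^2(Q')}\le\frac12\|v\|_{L^2(Q'')}$.

The functions harmonic in $tQ$ form a closed subspace of $L^2(tQ)$. Imposing all the mean conditions defines a subspace of it of codimension at most $Ck^{d+1}$. Let $W^{s,t}$ be the orthogonal complement. With $k=\lceil CL\rceil$, local boundedness shows that each $v$ harmonic in $tQ$ is within $H^{10}\|v\|_{L^2(tQ)}$ of $W^{s,t}$ in $L^\infty(sQ)$. Set

$$W_Q=W^{1,2}+G_{2Q}W^{2,3}+\operatorname{span}\{1,\zeta\}.$$

Claim 1 is immediate. Since $Gw-G_{2Q}w$ is harmonic in $2Q$, claims 2 and 3 follow from (2.1). ∎

Solutions can oscillate by much more than $H$ on a single cell. The next lemma bounds the total oscillation even when each cell is given its own worst right-hand side.

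**Lemma 3.2.** The numbers $m_T=\sup\{\operatorname{osc}_TGg:\|g\|_\infty\le1\}$ satisfy $\sum_Tm_T\le CH^{1-d}$.

*Proof.* If $v$ is harmonic in $3T$, then

$$\operatorname{osc}_Tv\le CH^{1-d/2}\|\nabla v\|_{L^2(3T)}.$$

This follows from local boundedness and Poincaré's inequality. When $2T\subset\Omega$ one subtracts the mean. Otherwise $v$ vanishes on a fixed fraction of $3T$.

By (2.1),

$$m_T\le CH^{3/2}+\int_{\Omega\setminus5T}\operatorname{osc}_TG(\cdot,z)\,dz.$$

Fix $z$ and $r=2^kH$ with $k\ge1$. At most $C(r/H)^d$ cells lie at $\ell^\infty$-distance between $r$ and $2r$ from $z$. On the union of their triples, $\int|\nabla_xG(x,z)|^2dx\le Cr^{1-d}$ by Caccioppoli's inequality and (2.1). By Cauchy–Schwarz, the oscillations on these cells sum to at most

$$C(r/H)^{d/2}H^{1-d/2}r^{(1-d)/2}=Cr^{1/2}H^{1-d}.$$

Sum over dyadic $r\le C$ and integrate in $z$. ∎

**The cubature rule.** Split $T\cap\Omega_U$ into finitely many measurable pieces of diameter at most $H^{3/\gamma}$. Move the mass of each piece to one of its points, and call the resulting measure $\lambda_T$.

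Consider the nonnegative measures on these points that agree with $\lambda_T$ on all products $ww'$ with $w,w'\in W_T$. They have the same mass as $\lambda_T$ and form a compact polytope. A vertex has at most $(\dim W_T)^2$ atoms, because a measure with more atoms can be perturbed in two opposite directions. Writing $\lambda_T$ as a convex combination of vertices defines a random vertex with mean $\lambda_T$.

Draw copies $\lambda_{T,k}$, independent over all $T$ and $k$, and put

$$
n_T=1+\lfloor m_T/H\rfloor,\qquad
\lambda_H=\sum_T\frac1{n_T}\sum_{k=1}^{n_T}\lambda_{T,k}=\sum_{j=1}^N\omega_j\delta_{x_j}.
\tag{3.1}
$$

The rule does not depend on the data. Its weights are positive, $\lambda_H(T)=\lambda(T)$, and $N\le CH^{-d}L^{2d+2}$ by Lemma 3.2.

**The coarse problem.** Define $q_H$ and $u_H$ by

$$
q_H+\nu\sum_{j=1}^N\omega_j\Gamma(\cdot,x_j)P(q_H(x_j))=q^0,\qquad u_H=P(q_H).
\tag{3.2}
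$$

This is the optimality system of a convex quadratic program in the $N$ values $u_H(x_j)$, in which the control acts through point sources. The function $q_H-q^0$ lies in $\operatorname{span}\{\Gamma(\cdot,x_j)\}$, the space of rough polyharmonic splines with nodes $x_j$ [16].

## 4. Convergence Analysis for the Optimal Control Problem

The following lemma replaces the usual hypothesis that the boundary of the active set meets $O(H^{1-d})$ cells. A level set may cross many more cells than that, but the total flux through it is bounded. The first step of the proof is Kato's inequality; compare [6].

**Lemma 4.1.** Let $q=Gg$ with $\|g\|_\infty\le1$, and let $s\in\mathbb R$. Put

$$\rho_T(s)=\min\Big\{\sup_T(q-s)^+,\ \sup_T(q-s)^-\Big\}.$$

Then $\sum_T\rho_T(s)\le CH^{2-d}$.

*Proof.* **The flux.** Let $v=q-s$ and $\vartheta(t)=\min(t^+/\delta,1)$. Testing $Aq=g$ with $\vartheta(v)-\vartheta(-s)$ gives $\int\vartheta'(v)\,a\nabla v\cdot\nabla v\le|\Omega|$. For $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$, testing with $\vartheta(v)\varphi$ gives

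$$\int\vartheta(v)\,a\nabla v\cdot\nabla\varphi=\int g\,\vartheta(v)\varphi-\int\varphi\,\vartheta'(v)\,a\nabla v\cdot\nabla v.$$

Letting $\delta\to0$ shows that $\mu:=1-Av^+$ is a nonnegative measure with $\mu(\Omega)\le3|\Omega|$. In the same way, $Av^-\le1$.

**Interior cells.** Suppose $Q=3T\subset\Omega$. Let $h_\pm\ge0$ be harmonic in $Q$ with boundary values $v^\pm$. Then

$$v^\pm\le h_\pm+CH^2,\qquad h_+-v^+\le G_Q\mu,\qquad |(h_+-v^+)-(h_--v^-)|=|G_Qg|\le CH^2.$$

At each point one of $v^+,v^-$ vanishes, so $\min(h_+,h_-)\le G_Q\mu+CH^2$. Harnack's inequality for both $h_+$ and $h_-$ now yields

$$\rho_T(s)\le C\,G_Q\mu(x)+CH^2\qquad\text{for a.e. }x\in T.$$

Moreover $\int_QG_Q\mu=\langle\mu,G_Q1\rangle\le CH^2\mu(Q)$. Averaging over $T$ gives

$$\rho_T(s)\le CH^{2-d}\mu(3T)+CH^2,$$

and these bounds sum to at most $CH^{2-d}$.

**Boundary cells.** Considering the two signs of $s$ gives $\rho_T(s)\le\sup_T|q|\le\sup_TG1$. By local boundedness this is at most $CH^{-d}\int_{2T}G1+CH^2$. If $3T\not\subset\Omega$, then $2T\cap\Omega$ lies in a strip $\Sigma=\{x\in\bar\Omega:\operatorname{dist}(x,\partial\Omega)\le CH\}$. Since $\int_\Sigma G1=\int_\Omega G1_\Sigma$, it suffices to show that $M:=\max G1_\Sigma\le CH^2$.

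By the maximum principle, $M$ is attained at some $x\in\Sigma$. Let $Q$ have side $kH$ and be centered at a boundary point nearest to $x$. The function $G1_\Sigma-G_Q1_\Sigma$ is harmonic in $Q$ and lies between $0$ and $M$. The boundary Hölder estimate gives $M\le Ck^{-\gamma}M+Ck^2H^2$. A large fixed $k$ completes the proof. ∎

**Theorem 4.2.** Assume (A1)–(A3), and let $\|f\|_\infty,\|y_d\|_\infty\le1$. For $t\ge1$, with probability at least $1-e^{-t}$,

$$
\|u-u_H\|_\infty+\|q-q_H\|_\infty+\Big|\int\zeta u\,d\lambda-\int\zeta u_H\,d\lambda_H\Big|\le CH^{(d+3)/2}\sqrt{t+L}.
\tag{4.1}
$$

On the same event, the exact state of the admissible control $u_H$ satisfies the same error bound in $H^1(\Omega)$.

*Proof.* By Lemma 2.1 and (2.1), the functions $q$, $u=P(q)$ and $Aq=\nu(y_d-y)$ are bounded by $C$. Hence Lemmas 3.2 and 4.1 apply up to a constant factor. We have

$$u=q+(q-u_a)^--(q-u_b)^+,$$

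where terms with an infinite bound are omitted. On $T$, the function $(q-s)^\pm$ is within $\rho_T(s)$ of either $0$ or $\pm(q-s)$. Thus

$$e_T(u)\le3e_T(q)+\rho_T,\qquad\rho_T:=\rho_T(u_a)+\rho_T(u_b).$$

Also $\rho_T\le2\operatorname{osc}_Tq\le Cm_T\le CHn_T$. Lemma 4.1 therefore gives

$$\sum_T\frac{\rho_T^2}{n_T}\le CH\sum_T\rho_T\le CH^{3-d}.\tag{4.2}$$

Let $v=\zeta$, or let $v=\Gamma(x,\cdot)=G[G(x,\cdot)]$ for a fixed $x$. By Lemma 3.1,

$$\sum_T\big(e_T(q)^2+e_T(v)^2\big)\le CH^{4-d}.\tag{4.3}$$

The variables $X_{T,k}=n_T^{-1}\int uv\,d(\lambda_{T,k}-\lambda_T)$ are independent and centered. They do not change if we subtract from $uv$ the product of the best approximations of $u$ and $v$ in $W_T$. Since $u$ and $v$ are bounded,

$$|X_{T,k}|\le CH^dn_T^{-1}\big(e_T(u)+e_T(v)\big).$$

By (4.2) and (4.3), the squares of these bounds sum to at most $CH^{d+3}$.

Apply Hoeffding's inequality to $\sum X_{T,k}$. Take a union bound over $v=\zeta$ and over $x$ in an $H^{3/\gamma}$-net, which has at most $e^{CL}$ points. By Hölder continuity, passing to all $x$ and from $\sum_T\lambda_T$ to $\lambda$ costs $CH^3\le CH^\beta$. With probability at least $1-e^{-t}$ we obtain

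$$\|(\Gamma_{\lambda_H}-\Gamma_\lambda)u\|_\infty+\Big|\int\zeta u\,d(\lambda_H-\lambda)\Big|\le CH^\beta\sqrt{t+L}.$$

Finally, $q$ solves (3.2) with $q^0$ replaced by $q^0+\nu(\Gamma_{\lambda_H}-\Gamma_\lambda)u$. Lemma 2.1 gives (4.1), and the energy estimate gives the bound for the state. ∎

**Corollary 4.3.** Let $\mathcal D$ be a class of data as in Theorem 4.2 that contains an $H^3$-net, in $L^2\times L^2$, of at most $e^E$ elements. Then one realization of $\lambda_H$ satisfies (4.1) with $t=E+1$ for all data in $\mathcal D$.

*Proof.* Take a union bound over the net. Extend it to $\mathcal D$ by applying Lemma 2.1 to $\lambda$ and $\lambda_H$. ∎

For data in an $m$-dimensional space, $E\le CmL$. For data holomorphic and bounded by $1$ in a fixed complex neighborhood of $\bar\Omega$, local Taylor expansion gives $E=O(L^{d+1})$. In both cases the power of $H$ is unchanged.

## 5. Algorithm and Online Cost

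Let $f$ and $y_d$ lie in the unit ball of $C^3(\mathbb R^d)$. Replace them by their tensor-product quadratic interpolants on the cells. This changes $q^0$ by at most $CH^3$. Let $\pi_k$ be the cellwise Lagrange basis, and let $\mathbf f,\mathbf y_d$ be the vectors of nodal values. The coarse problem then involves three matrices:

$$\mathcal M_{ij}=\omega_j\Gamma(x_i,x_j),\qquad\mathcal Y_{ik}=(G\pi_k)(x_i),\qquad\mathcal F_{ik}=(G^2\pi_k)(x_i).$$

**Lemma 5.1.** These matrices have approximations $\tilde{\mathcal M},\tilde{\mathcal Y},\tilde{\mathcal F}$ with error at most $CH^\beta$ in the $\ell^\infty$ operator norm. The approximations are described by $CH^{-d}L^{3d+4}$ numbers of $CL$ bits, and can be applied with that many arithmetic operations.

*Proof.* Each row and column belongs to a cell. Partition the matrices into blocks $Q\times Q'$ of dyadic cubes of equal size. A *near* block consists of two equal or touching cells. A *far* block consists of two non-touching cubes whose parents touch. Each cube occurs in a bounded number of blocks.

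In a far block, the functions $G(\cdot,x_j)$ and $G\pi_k$ with sources in $Q'$ are harmonic in $3Q$. By Lemma 3.1, we may replace each column by the values of an element of $W_Q$, with error $CH^{10}$.

In a near block of $\mathcal M$, claim 3 of that lemma approximates $\Gamma(\cdot,x_j)$ with error $CH^{2-d/2}$. The weights in the block sum to at most $H^d$, so the row sums of the error are at most $CH^{2+d/2}\le CH^\beta$. Near blocks of $\mathcal Y$ and $\mathcal F$ have a bounded number of columns and are left unchanged.

Every block now has bounded entries and rank $r\le CL^{d+1}$. Choose an $r\times r$ minor of largest absolute value. By Cramer's rule, all rows are combinations of the corresponding $r$ rows with coefficients in $[-1,1]$. Both factors can therefore be rounded to $CL$ bits. Each of the $O(L)$ levels needs at most $CL^{d+1}(N+H^{-d})$ numbers. ∎

**Algorithm 1.** Offline, draw (3.1) and store $\tilde{\mathcal M},\tilde{\mathcal Y},\tilde{\mathcal F}$ and the rounded numbers $\omega_j\zeta(x_j)$. Online:

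* **Step 1.** Sample $\mathbf f$ and $\mathbf y_d$. Set $\mathbf g=\nu(\tilde{\mathcal Y}\mathbf y_d-\tilde{\mathcal F}\mathbf f)$ and $U=0$.
* **Step 2.** Repeat $\lceil CL\rceil$ times: $U\leftarrow P\big((1-\tau)U+\tau(\mathbf g-\nu\tilde{\mathcal M}U)\big)$.
* **Step 3.** Return $U$ and $\sum_j\omega_j\zeta(x_j)U_j$.

The vectors $\mathbf y_d,\mathbf f,U$ are the coefficients of an approximate co-state in a data-independent system of functions:

$$\hat q=\nu\sum_k\big((\mathbf y_d)_k\,G\pi_k-\mathbf f_k\,G^2\pi_k\big)-\nu\sum_jU_j\,\omega_j\Gamma(\cdot,x_j).$$

As in other multiscale methods, evaluating $\hat q$ on a fine grid is a separate reconstruction step. It is not counted in the online cost.

**Theorem 5.2.** Assume (A1)–(A3). For a suitable $H=H(\varepsilon)$, the number of stored bits and the number of online arithmetic operations of Algorithm 1 are at most

$$C\,\varepsilon^{-2d/(d+3)}\log^{3d+6}(1/\varepsilon).$$

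For each $f,y_d$ in the unit ball of $C^3(\mathbb R^d)$, with probability at least $1-\varepsilon$, the returned number is within $\varepsilon$ of $\int\zeta u\,d\lambda$, and

$$\|q-\hat q\|_\infty+\|u-P(\hat q)\|_\infty\le\varepsilon.$$

*Proof.* Step 2 differs from the contraction of Lemma 2.1, with $\mu=\lambda_H$ and $g=q^0$, by at most $CH^\beta(1+\|U\|_\infty)$. This includes rounding to $CL$ bits. For small $H$ the iterates stay bounded, and after $CL$ steps $\max_j|U_j-u_H(x_j)|\le CH^\beta$. Hence $\|\hat q-q_H\|_\infty\le CH^\beta$.

Apply Theorem 4.2 with $t=\log(1/\varepsilon)$, and take $H^\beta$ comparable to a small multiple of $\varepsilon/\sqrt{\log(1/\varepsilon)}$. By Lemma 5.1, storage and work are at most $CH^{-d}L^{3d+5}$. ∎

## 6. Optimality of the Convergence Order

Throughout this section $\Omega_U=\Omega$, $f=0$ and $u_a=0$. Until Theorem 6.4 we take $u_b=\infty$ and coefficients close to the identity. From now on, $G$ and $\Gamma$ refer to the Dirichlet Laplacian.

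We store one bit in each of about $h^{-d}$ balls of radius $h$. A bit changes the output by about $h^{d+1}$ when the free boundary crosses its ball. About $h^{1-d}$ balls are crossed at once, so the output fluctuates by $h^{d+1}h^{(1-d)/2}=h^\beta$. We must show that nonlinear interactions do not mask this signal, and that moving the free boundary reveals a fixed fraction of the stored information.

### 6.1. A family of smooth targets

Assume $0\in\Omega$, and let $B=B_{2r}$ be a small ball centered at $0$. Give $X=C^1(\bar B)$ the norm $\|\varphi\|_\infty+r\|\nabla\varphi\|_\infty$.

Near the origin, $\Gamma(\cdot,z)$ differs from the biharmonic fundamental solution by a bounded biharmonic function. That fundamental solution is a multiple of $|x-z|$ or $|x-z|^2\log|x-z|$, so $\nabla_x\Gamma$ is bounded there. Consequently,

$$\|G^2\|_{L^1(B)\to X}\le C_0,\qquad\|G^2\|_{L^\infty(B)\to X}\le C_0r^d.\tag{6.1}$$

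Constants denoted $C_0$ are independent of $r$. We fix $r$ small in terms of them, and allow $c,C$ to depend on $r$.

Choose $\chi\in C_c^\infty(B_3)$ with $0\le\chi\le1$ and $\chi=1$ on $B_2$. For $\theta=(\theta_0,\theta')$ in the ball $\Theta=\{|\theta|<1/10\}\subset\mathbb R^{1+d}$, set

$$q^0_\theta(x)=\chi(x/r)\Big(1+\theta_0+\frac{\theta'\cdot x}r-\frac{|x|^2}{r^2}\Big),\qquad y_d=-\alpha\Delta q^0_\theta.$$

These targets lie in a $(d+2)$-dimensional subspace of $C_c^\infty(\Omega)$ and are constant on $B$. Fix $0\le\zeta\in C_c^\infty(B_{r/2})$ with $\int\zeta=1$.

Define the reference co-state $q=q_\theta$ and the dual solution $v=v_\theta$ by

$$q+\nu G^2q^+=q_\theta^0,\qquad v+\nu G^2(1_{\{q>0\}}v)=G^2\zeta.$$

**Lemma 6.1.** For small $r$, the following hold uniformly in $\theta\in\Theta$.

1. $q^+$ vanishes outside $B_{3r/2}$, $q\ge1/2$ on $B_{r/2}$, and $|\nabla q|\ge c$ on $B\setminus B_{r/2}$. Moreover, $|\{x\in B:|q|\le t\}|\le Ct$ for all $t>0$.
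2. The map $\theta\mapsto q_\theta\in X$ is $C^{1,1}$, and $\|q-q^0\|_X+\|\partial_\theta(q-q^0)\|_X\le C_0r^d$.
3. The map $\theta\mapsto v_\theta\in X$ is well defined and Lipschitz, and $v\ge c$ on $B$.
4. $q$ and $v$ are bounded in $C^2(\bar B)$.

*Proof.* Since $\Gamma\ge0$, we have $q\le q^0$. Also $q^0\le2$ everywhere and $q^0\le0$ outside $B_{3r/2}$. So (6.1) gives $\|q-q^0\|_X\le C_0r^d$.

Let $\mathcal O$ be the open convex set of $\varphi\in X$ at distance less than $1/10$ from some $q^0_\theta$. Each $\varphi\in\mathcal O$ is at least $1/2$ on $B_{r/2}$, and its radial derivative is at most $-1/(2r)$ on the rest of $B$. Hence $|\{|\varphi|\le t\}|\le Ct$, which proves claim 1.

This measure bound also shows that $\varphi\mapsto\varphi^+$ is $C^{1,1}$ from $\mathcal O$ to $L^1(B)$, with derivative $\psi\mapsto1_{\{\varphi>0\}}\psi$. By (6.1), the operator $I+\nu G^21_{\{\varphi>0\}}$ on $X$ is within $C_0r^d$ of the identity and is Lipschitz in $\varphi$. The equation for $q|_B$ is a contraction in $L^\infty(B)$, so it has only one solution. The implicit function theorem now gives claim 2, and a Neumann series gives the existence and Lipschitz dependence of $v$.

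As $r\to0$, the function $v$ tends uniformly on $B$ to $\Gamma(0,0)>0$. Claim 4 is interior regularity. ∎

### 6.2. Hidden microstructures

Choose a nonzero radial $\eta\in C_c^\infty(B_1\setminus\{0\})$ with $\int\eta=0$, and let $b=-\Delta\eta$. By scaling $\eta$ we make $\|b\|_\infty$ as small as needed, independently of $h$. For a unit vector $n$, define

$$\Psi(t)=\int b(x)(t+n\cdot x)^+dx=-\int_{\{n\cdot x=-t\}}\eta.$$

This function is independent of $n$, smooth, and supported in $[-1,1]$. It has integral zero. It is not identically zero, because its Fourier transform determines that of the radial function $\eta$.

Choose $M\asymp h^{-d}$ disjoint balls of radius $h$ with centers $x_i$ in the shell $\{|1-|x|^2/r^2|\le1/100\}$. For $\sigma\in\{\pm1\}^M$, put

$$\eta_i=\eta\Big(\frac{\cdot-x_i}h\Big),\quad b_i=b\Big(\frac{\cdot-x_i}h\Big),\quad\eta_\sigma=\sum_i\sigma_i\eta_i,\quad b_\sigma=\sum_i\sigma_ib_i,\quad J=1+b_\sigma.$$

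Note that $Gb_i=h^2\eta_i$.

Consider the radial maps with profiles $R_\pm$ given by $R_\pm(\rho)^d=d\int_0^\rho(1\pm b(t))t^{d-1}dt$. They are smooth diffeomorphisms with Jacobian $1\pm b$, and they equal the identity near $0$ and near $\partial B_1$. Inserting scaled copies into the balls gives a diffeomorphism $\Phi$ of $\Omega$ with $\det D\Phi=J$. Set

$$a_\sigma=\big(J^{-1}D\Phi\,D\Phi^T\big)\circ\Phi^{-1}.$$

Then $\|a_\sigma-I\|_\infty\le C_0\|b\|_\infty$.

Let $F_\sigma(\theta)$ be the output of (1.1) for this coefficient. Define

$$s_i(\theta)=q_\theta(x_i),\qquad g_i(\theta)=|\nabla q_\theta(x_i)|,\qquad\psi_i(\theta)=v_\theta(x_i)\,g_i\,\Psi\Big(\frac{s_i}{hg_i}\Big).$$

**Lemma 6.2.** Let $\sigma$ be uniformly distributed. There is a function $\bar F(\theta)$, independent of $\sigma$, such that for each $\theta\in\Theta$,

$$\mathbb E\Big|F_\sigma(\theta)-\bar F(\theta)+\nu h^{d+1}\sum_i\sigma_i\psi_i(\theta)\Big|^2\le Ch^{d+4}.$$

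*Proof.* Write $u=q^+$, $y=Gu$ and $e=y-y_d$, so that $q=-\nu Ge$. Put

$$\phi=1_{\{q>0\}}v,\qquad z=\zeta-\nu\phi,\qquad w=Gz,$$

so that $v=Gw$. Let $\tilde y,\tilde q$ be the state and scaled co-state for $a_\sigma$, composed with $\Phi$. Since $y_d\circ\Phi=y_d$, a change of variables gives

$$\tilde y=G(J\tilde q^+),\qquad\tilde q=\nu G\big(J(y_d-\tilde y)\big).\tag{6.2}$$

**A priori bounds.** For Lipschitz $\varphi$ we have

$$b_\sigma\varphi=h^2\big[-\Delta(\eta_\sigma\varphi)+2\operatorname{div}(\eta_\sigma\nabla\varphi)-\eta_\sigma\Delta\varphi\big].$$

Also $\sup_x\int_B|\nabla_\xi G(x,\xi)|\,d\xi\le C$. The functions $e$ and $w$ have bounded gradient and Laplacian on $B$. For the Lipschitz function $u$, Kato's inequality gives $\Delta u\ge-C$, and therefore $G|\Delta u|\le G(\Delta u+2C)\le C'$. It follows that

$$\|G(b_\sigma\varphi)\|_\infty\le Ch^2\qquad\text{for }\varphi\in\{e,w,u\}.\tag{6.3}$$

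Eliminate $\tilde y$ from (6.2) and substitute $q$ for $\tilde q$. The residual is $\nu G(b_\sigma e)+\nu G(JG(b_\sigma u))=O(h^2)$. Lemma 2.1 for the coefficient $a_\sigma$, together with (6.3), shows that

$$\delta:=\tilde q-q,\qquad V:=\tilde q^+-u,\qquad Y:=\tilde y-y$$

are all $O(h^2)$ in $L^\infty$. They satisfy

$$\delta=-\nu G(b_\sigma e+JY),\qquad Y=G(b_\sigma u+JV).\tag{6.4}$$

Outside $B$ we have $\tilde q\le\nu G(Jy_d)=q^0\le0$, so $V$ vanishes there. Inside $B$, we have $|V-1_{\{q>0\}}\delta|\le|\delta|1_{\{|q|\le|\delta|\}}$. By Lemma 6.1,

$$\|V-1_{\{q>0\}}\delta\|_{L^1}\le Ch^4.\tag{6.5}$$

**Expansion.** On the support of $\zeta$, both $q$ and $\tilde q$ are positive and $\Phi$ is the identity. Hence $F_\sigma=\int\zeta q+\int\zeta\delta$. By (6.4),

$$\delta+\nu G^2V=-\nu G\big(b_\sigma(e+Y)\big)-\nu G^2\big(b_\sigma(u+V)\big).$$

Multiply by $z$, integrate, and use (6.5):

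$$-\nu^{-1}\!\int\zeta\delta=\int b_\sigma(we+vu)+\int b_\sigma wY+\int b_\sigma\phi\,\delta+O(h^4).$$

Let $\mathcal Q(\varphi,\psi)=\int b_\sigma\varphi\,G(b_\sigma\psi)$. Inserting (6.4) into the last two integrals and using (6.3) gives

$$-\nu^{-1}\!\int\zeta\delta=\int b_\sigma(we+vu)+\mathcal Q(w,u)-\nu\mathcal Q(\phi,e)+O\big(h^4+h^2\|G(b_\sigma\phi)\|\big).\tag{6.6}$$

**Quadratic terms and remainder.** The operator $G:L^1\to L^2$ is bounded. So, if $\psi$ is Lipschitz on the $j$th ball,

$$G(b_j\psi)=h^2\psi(x_j)\eta_j+R_j,\qquad\|R_j\|\le Ch^{d+1}.\tag{6.7}$$

The first term vanishes on all other balls. Thus, for bounded $\varphi$ and Lipschitz $\psi$,

$$\operatorname{Var}\mathcal Q(\varphi,\psi)\le2\sum_j\sum_{i\ne j}\Big(\int b_i\varphi R_j\Big)^2\le Ch^d\sum_j\|R_j\|^2\le Ch^{2d+2}\le Ch^{d+4}.$$

The means of the two quadratic terms go into $\bar F$.

By Lemma 6.1, at most $Ch^{1-d}$ balls meet $\{q=0\}$. For these, $\|G(b_i\phi)\|\le Ch^d$. For the others, (6.7) gives $\|G(b_i\phi)\|^2\le Ch^{d+4}$. Hence

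$$\mathbb E\|G(b_\sigma\phi)\|^2=\sum_i\|G(b_i\phi)\|^2\le C(h^{d+1}+h^4).$$

The remainder in (6.6) therefore has second moment at most $Ch^{d+4}$.

**Linear term.** We claim that

$$\int b_i(we+vu)=h^{d+1}\psi_i+O(h^{d+2}).\tag{6.8}$$

First, $\int b_iwe=-h^2\int\eta_i\Delta(we)=O(h^{d+2})$. If $|s_i|>h\|\nabla q\|_{L^\infty(B)}$, then $\psi_i=0$, and $vu$ equals either $0$ or $vq$ on the whole ball. The same integration by parts then applies. Otherwise, on the ball,

$$vu=v(x_i)\big(s_i+\nabla q(x_i)\cdot(x-x_i)\big)^++O(h^2),$$

and (6.8) follows from the definition of $\Psi$. The errors in (6.8) do not depend on $\sigma$, so their signed sum has second moment at most $CMh^{2d+4}\le Ch^{d+4}$. ∎

### 6.3. The storage bound

Let $\mu$ be a probability measure on $\Theta$ with a smooth, compactly supported density that is positive for $|\theta|\le1/20$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_*$ for the inner product and norm of $L^2(\mu)$.

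**Lemma 6.3.** We have $ch\le\|\psi_i\|_*^2\le Ch$, and $|\langle\psi_i,\psi_j\rangle|\le Ch^3|x_i-x_j|^{-2}$ for $i\ne j$.

*Proof.* By Lemma 6.1, $\partial s_i/\partial\theta_0\ge1/2$. So the bounded function $\psi_i$ is supported in a set of measure at most $Ch$.

Fix $|\theta'|\le1/100$ and let $\theta_0$ run over $[-1/25,1/25]$. Then $s_i/(hg_i)$ covers $[-1,1]$ and has Lipschitz constant at most $C/h$. Hence $|\psi_i|\ge c$ on an interval of length $ch$, which gives the lower bound.

For $i\ne j$, put $\rho=|x_j-x_i|/r$ and $n=(x_j-x_i)/|x_j-x_i|$. Use the coordinates

$$s=s_i(\theta),\qquad t=\frac{s_j(\theta)-s_i(\theta)}\rho,\qquad\xi=\theta'-(\theta'\cdot n)n\in n^\perp.$$

With $q^0$ in place of $q$, this map is affine and its inverse has Lipschitz constant at most $C_0$. By Lemma 6.1(2), the derivative of the actual map differs from that of the affine one by at most $C_0r^d$, and is Lipschitz. Both bounds are uniform in $i,j$, because the norm of $X$ controls difference quotients.

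The map is therefore uniformly bi-Lipschitz on $\Theta$, with Lipschitz Jacobian, and

$$\langle\psi_i,\psi_j\rangle=\int D(s,t,\xi)\,\Psi\Big(\frac s{hg_i}\Big)\Psi\Big(\frac{s+\rho t}{hg_j}\Big)\,ds\,dt\,d\xi .$$

Here $D$ is uniformly Lipschitz with bounded support. We extend $g_i,g_j$ to Lipschitz functions of $(s,t,\xi)$ with values in $[c,C]$.

Freeze $D,g_i,g_j$ at $(0,0,\xi)$. The frozen integral vanishes because $\int\Psi=0$. Both integrands are supported in $|s|\le Ch$, $|t|\le Ch/\rho$, $|\xi|\le C$, and there they differ by at most $Ch/\rho$. This gives the bound $Ch^3/\rho^2$. ∎

We also need a consequence of the $G$-closure theorem of Murat–Tartar and Lurie–Cherkaev; see [1, Theorems 2.1.2 and 2.2.13] and [2]. *If $a_{\min}<a_{\max}$, there are $c_*>0$ and a neighborhood of $c_*I$ in the symmetric matrices such that every measurable field with values in that neighborhood is an $H$-limit of scalar coefficients with values in $\{a_{\min},a_{\max}\}$.* Indeed, fix the volume fraction $1/2$ and take $c_*$ strictly between the Hashin–Shtrikman bounds. All the inequalities describing the $G$-closure are then strict at $c_*I$.

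**Theorem 6.4.** Assume (A1)–(A3), with $\Omega_U=\Omega$, $u_a=0$ and $a_{\min}<a_{\max}$. There exist $\zeta\in C_c^\infty(\Omega)$ and a set $\mathcal D$ of targets, contained in the unit ball of $C^3$ and in a $(d+2)$-dimensional subspace of $C_c^\infty(\Omega)$, with the following property. For small $\varepsilon$, every scheme with accuracy $\varepsilon$ for $f=0$, all $y_d\in\mathcal D$, and all scalar coefficients with values in $\{a_{\min},a_{\max}\}$ has storage

$$S\ge c\,\varepsilon^{-2d/(d+3)}.$$

*Proof.* **Reductions.** The problem with $(c_*a,\alpha,y_d)$ has the same optimal control as the problem with $(a,c_*^2\alpha,c_*y_d)$. So we may assume $c_*=1$.

For $u_b=\infty$, the control is positively homogeneous in $y_d$ and satisfies $\|u\|_\infty\le C\|y_d\|$, uniformly in $a$. Multiplying the targets of Section 6.1 by a small constant therefore puts them in the unit ball of $C^3$ and makes a finite upper bound inactive. This only rescales $\varepsilon$.

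$H$-convergence implies convergence of the solution operators in the $L^2$ operator norm, by compactness. By strong convexity, the optimal controls then converge in $L^2$, uniformly in $\theta$. Thus, if $\|b\|_\infty$ is small, each $a_\sigma$ can be replaced by a two-phase coefficient whose output is within $\varepsilon$ of $F_\sigma$ on all of $\Theta$. The scheme consequently predicts $F_\sigma(\theta)$ with accuracy $2\varepsilon$.

**The signal.** Choose $h$ by $2\varepsilon=\delta_0\nu h^\beta$, where $\delta_0$ is a small constant fixed below. Let $\sigma$ be uniformly distributed, and set

$$Z=h^{(d-1)/2}\sum_i\sigma_i\psi_i\in L^2(\mu).$$

Let $\mathcal C$ be the covariance operator of $Z$. Since $d<4$, we have $\sum_{j\ne i}(h/|x_i-x_j|)^4\le C$. Lemma 6.3 therefore gives

$$\operatorname{tr}\mathcal C\ge c_1>0,\qquad\operatorname{tr}\mathcal C^2=h^{2d-2}\sum_{i,j}\langle\psi_i,\psi_j\rangle^2\le Ch^d.\tag{6.9}$$

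For each $\theta$, at most $Ch^{1-d}$ of the numbers $\psi_i(\theta)$ are nonzero. Hence $\mathbb EZ(\theta)^4\le C$.

**An estimator.** Run $k$ independent copies of the scheme, with $k$ odd, and let $\hat F(\theta)$ be the median of their answers. For each $\sigma$ and $\theta$, its error exceeds $2\varepsilon$ with probability at most $e^{-k/18}$. Let $\hat Z$ be $(\bar F-\hat F)/(\nu h^\beta)$, truncated to $[-R,R]$. Lemma 6.2 and the fourth-moment bound give

$$\mathbb E\|\hat Z-Z\|_*^2\le C\big(\delta_0^2+h+R^{-2}+R^2e^{-k/18}\big).$$

Fix $R$, then $k$ and $\delta_0$, so that the right side is at most $c_1/4$ for small $h$. By Cauchy–Schwarz,

$$\mathbb E\langle Z,\hat Z\rangle\ge c_1/2.\tag{6.10}$$

**Counting.** Write $Z=Z'+Z''$, where $Z'$ is the projection onto the eigenspaces of $\mathcal C$ with eigenvalues above $\kappa h^d$. By (6.9), $\mathbb E\|Z'\|_*^2\le C/\kappa$. For fixed $\varphi$ with $\|\varphi\|_*\le R$, the variable $\langle Z'',\varphi\rangle$ is a Rademacher sum of variance at most $\kappa h^dR^2$.

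Given the seeds, $\hat Z$ belongs to a set of at most $2^{kS}$ such functions, and this set does not depend on $\sigma$. The maximal inequality for subgaussian variables yields

$$\mathbb E\langle Z,\hat Z\rangle\le R\sqrt{C/\kappa}+R\sqrt{2\kappa h^d\,kS\log2}.$$

Choose $\kappa$ so that the first term is at most $c_1/4$. Then (6.10) forces $S\ge ch^{-d}\ge c'\varepsilon^{-2d/(d+3)}$. ∎

**Remark 6.5.** Without the constraint, the output is linear in $y_d$, and $O(\log(1/\varepsilon))$ bits suffice for the same family $\mathcal D$. With the constraint, no family of coarse models of $H^{-d}L^{O(1)}$ bits has error $O(H^{\beta'})$ with $\beta'>\beta$, uniformly over two-phase media. Since $\mathcal D$ is finite-dimensional, Corollary 4.3 and Algorithm 1 attain the exponent of Theorem 6.4 on $\mathcal D$ deterministically.

## 7. Conclusions

For problem (1.1) with fixed contrast and control cost, the optimal order of numerical homogenization is $(d+3)/2$, up to logarithms. A randomized rough polyharmonic spline method attains it without any hypothesis on the active set. For $C^3$ data, its online cost is nearly linear in the number of unknowns. Smoother data or a different coarse model cannot raise the order in general, because the free boundary makes the microstructure visible in macroscopic outputs.

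We have not bounded the offline cost or tested the method numerically, and the logarithmic factors are not optimized. Lemma 4.1 relies on the scalar Harnack inequality, so the optimal order for elasticity and Stokes systems is not settled here.
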